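# Sharp Uniform Convergence Bounds for the Area Under the ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the empirical area under the ROC curve (AUC) can deviate from its expectation, uniformly over a class of ranking functions, given $m$ positive and $n$ negative examples. The bound of Agarwal et al. (2005) counts all bipartite rank matrices of the class and has exponent $mn\epsilon^2/(8(m+n))$. We show that it suffices to count the patterns in two rows and two columns of these matrices. This count can be exponentially smaller, and it comes with the exponent $(2-o(1))\min(m,n)\epsilon^2$ as $\epsilon\to0$, where the constant 2 is optimal. One row and one column do not suffice for this exponent. For bounds based on a single row and a single column we also find the exact leading constant. It is a complete elliptic integral, equal to $\pi/2$ times the classification constant in the balanced case. Finally, we prove a concentration inequality that gives chaining bounds for the AUC their optimal leading confidence term.

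**Keywords:** Generalization Bounds, Area Under the ROC Curve, Bipartite Ranking, Uniform Convergence, Sharp Constants.

## 1. Introduction

A learner for bipartite ranking chooses a real-valued function that should score positive instances above negative ones, and its choice is commonly judged by the AUC on the training sample. A uniform convergence bound says how optimistic this judgement can be. Every such bound combines a count of the behaviours of the function class with an exponential rate. This paper determines how little has to be counted in order to obtain the best possible rate.

### 1.1 Evaluation of Ranking Functions

Let $P$ and $Q$ be the distributions of positive and negative instances on a space $\mathcal X$. Given the labels, the training data are independent samples $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$, with empirical measures $\hat P$ and $\hat Q$. For $f:\mathcal X\to\mathbb R$ and signed measures $\mu,\nu$, put

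$$h_f(x,y)=\mathbf I_{\{f(x)>f(y)\}}+\tfrac12\mathbf I_{\{f(x)=f(y)\}},\qquad A_f(\mu,\nu)=\iint h_f(x,y)\,d\mu(x)\,d\nu(y).$$

The empirical AUC is $\hat A(f)=A_f(\hat P,\hat Q)$, and the expected ranking accuracy is $A(f)=A_f(P,Q)$. For a class $\mathcal F$ of ranking functions we write throughout

$$Z=\sup_{f\in\mathcal F}|\hat A(f)-A(f)|,\qquad k=\min(m,n).$$

To avoid questions of measurability, $\mathcal F$ is taken to be countable in probabilistic statements.

The *bipartite rank matrix* of $f$ on points $x_1,\dots,x_m,y_1,\dots,y_n$ is $[h_f(x_i,y_j)]$. The *bipartite rank-shatter coefficient* $r(\mathcal F,m,n)$ is the largest number of such matrices that $\mathcal F$ produces on one set of points. The main theorem of Agarwal et al. (2005, Theorem 17) states that

$$\mathbf P\{Z\ge\epsilon\}\le 4\,r(\mathcal F,2m,2n)\exp\Big(-\frac{mn\epsilon^2}{8(m+n)}\Big).\tag{1}$$

### 1.2 Uniform Convergence Bounds for Ranking Functions

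Other distribution-free bounds follow two main routes.

The first treats $h_f$ as a classifier of pairs. Hoeffding (1963) wrote the AUC as an average of means of $k$ independent terms. This idea and its variants underlie bounds of Usunier et al. (2005), Clémençon et al. (2008) and Ralaivola et al. (2010). Combined with the inequality of Devroye (1982), it gives the optimal exponent $2k\epsilon^2$. However, it pays for the complexity of $\{h_f\}$ on arbitrary pairs, and this class can have infinite VC dimension even when $Z$ is of order $k^{-1/2}$.

The second route fixes one argument of $h_f$ at a time and adds two one-sample deviations (Freund et al., 2003). Livni and Mansour (2019) and Coregliano and Malliaris (2024) develop this approach for general functions of several arguments. It needs only the level sets $\{f>t\}$ to be simple. If they have VC dimension $d$, chaining gives $\mathbf EZ=O(\sqrt{d/k})$, an order that cannot be improved in general. The constants are not optimal, though. For $m=n$, concentration by bounded differences gives the exponent $k\epsilon^2$, half of Hoeffding's. Bounds for more general rank statistics, under smoothness assumptions and with unspecified constants, are given by Clémençon et al. (2021).

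We obtain the leading exponent of the first route under the weak complexity requirement of the second. Section 2 defines border coefficients, which count only a few rows and columns of the rank matrix. Section 3 proves a bound with the optimal leading exponent from two rows and two columns; it is stronger than (1) for every class and all $m,n,\epsilon$. Section 4 finds the exact leading constant for one row and one column, and shows that they cannot give the optimal exponent. Section 5 obtains the optimal confidence term for chaining bounds, and Section 6 lists open questions. All our optimality statements concern deviations that tend to zero.

## 2. Border Coefficients

We write $\mu(g)$ for $\int g\,d\mu$.

**Definition 1 (Border coefficients)** *The $j$-border of a matrix is the array of its entries that lie in the first $j$ rows or the first $j$ columns. For $x_1,\dots,x_N,y_1,\dots,y_N\in\mathcal X$, count the distinct $j$-borders of $[h_f(x_i,y_l)]$ as $f$ ranges over $\mathcal F$. Let $r_j(\mathcal F,N)$ be the maximum of this count. Let $\bar r_j(N)$ be its expectation when the points are independent, with $x_i\sim P$ and $y_l\sim Q$. Similarly, let $\bar r_+(N)$ and $\bar r_-(N)$ be the expected numbers of distinct first columns and of distinct first rows, respectively.*

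We have $\bar r_j(N)\le r_j(\mathcal F,N)$ and $\bar r_\pm(N)\le r(\mathcal F,N,1)$, so every bound in terms of expected counts has a distribution-free form.

The special role of two rows and two columns comes from the following identity, a consequence of Hoeffding's orthogonal decomposition.

**Lemma 2** *Let $\mu,\nu$ be probability measures and let $h:\mathcal X^2\to[0,1]$. Draw $x_1,x_2\sim\mu$ and $y_1,y_2\sim\nu$ independently, and put*

$$w^+=\tfrac12\big(h(\cdot,y_1)+h(\cdot,y_2)\big),\qquad w^-=\tfrac12\big(h(x_1,\cdot)+h(x_2,\cdot)\big).$$

*Then*

$$\mathbf E\,\mathrm{Var}_\mu(w^+)+\mathbf E\,\mathrm{Var}_\nu(w^-)=\mathrm{Var}_{\mu\otimes\nu}(h)\le\tfrac14 .$$

*Also $\mathrm{Var}_\mu\big(\int h(\cdot,y)\,d\nu(y)\big)+\mathrm{Var}_\nu\big(\int h(x,\cdot)\,d\mu(x)\big)\le\frac14$.*

**Proof** Write $h(x,y)=h_0+u(x)+v(y)+g(x,y)$, where $u$ and $v$ have mean zero and $g$ has mean zero in each argument separately. In $L^2$ norms, $\mathrm{Var}(h)=\|u\|^2+\|v\|^2+\|g\|^2\le\frac14$, which gives the second claim. The three terms of

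$$w^+-\mu(w^+)=u+\tfrac12g(\cdot,y_1)+\tfrac12g(\cdot,y_2)$$

are orthogonal under $\mu\otimes\nu\otimes\nu$. Hence $\mathbf E\,\mathrm{Var}_\mu(w^+)=\|u\|^2+\frac12\|g\|^2$. In the same way $\mathbf E\,\mathrm{Var}_\nu(w^-)=\|v\|^2+\frac12\|g\|^2$. ∎

With a single row and a single column, $\|g\|^2$ would be counted twice. Section 4 shows that some loss is then unavoidable.

## 3. Uniform Convergence Bound from Two Rows and Two Columns

We can now state our main theorem.

**Theorem 3** *For every class $\mathcal F$, all distributions $P,Q$, all $m,n\ge1$ and every $\epsilon>0$,*

$$\mathbf P\{Z\ge\epsilon\}\le2\,\bar r_2(2k)\,e^{-k\epsilon^2/2}.\tag{2}$$

*Moreover, for every integer $\lambda\ge2$,*

$$\mathbf P\{Z\ge\epsilon\}\le\frac{\lambda^4}{8}\,\bar r_2(\lambda k)\,\exp\Big(-\Big(1-\frac1\lambda\Big)^2\frac{2k\epsilon^2}{1+6\epsilon}\Big).\tag{3}$$

The proof is in Appendix A. It compares the sample with a ghost sample $\lambda-1$ times as long, a device from Devroye (1982) that we use in the block form of Catoni (2007). The difference between the two AUCs is then written exactly as an average, over two positive and two negative reference points, of sums of independent variables. The union bound is taken inside this average, and Lemma 2 controls the average variance.

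The proof also gives a confidence interval.

**Corollary 4** *Let $\lambda\ge2$ be an integer, let $0<\delta\le1$, and put*

$$z=\sqrt{\frac{\ln\bar r_2(\lambda k)+\ln(\lambda^4/(8\delta))}{2k}}.$$

*With probability at least $1-\delta$, we have $Z<\frac{\lambda}{\lambda-1}\big(z+\frac83z^2\big)$.*

**Proof** Substitute this $z$ in inequality (12) of Appendix A. ∎

As in Agarwal et al. (2005), averaging over label sequences extends the corollary to random $m,n\ge1$.

The leading term $z$ is optimal in its joint dependence on the complexity and the confidence. To show this we use the moderate deviation principle for a sum $W_N$ of $N$ independent uniform signs (Dembo and Zeitouni, 1998, Theorem 3.7.1):

$$\ln\mathbf P\{W_N\ge x\sqrt N\}=-(1+o(1))\,x^2/2\qquad\text{if }x\to\infty\text{ and }x=o(\sqrt N).\tag{4}$$

**Proposition 5** *Fix $0<\eta<1$. Let $L\ge0$ and $t\ge1$ depend on $k$, with $L+t\to\infty$ and $L+t=o(k)$. For all large $k$ there are $P,Q$ and a class with $|\mathcal F|\le e^L$ such that*

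$$\mathbf P\Big\{Z\ge(1-\eta)\sqrt{(L+t)/(2k)}\Big\}\ge e^{-t}.$$

**Proof** By symmetry assume $m=k$. Let $M=\lfloor e^L\rfloor$, let $P$ be uniform on $\{\pm1\}^M$, let $Q$ be the point mass at the origin, and let $\mathcal F$ consist of the coordinate functions. The $M$ deviations $\hat A(f)-A(f)$ are independent copies of $W_k/(2k)$. By (4), for large $k$ each reaches the stated level with probability at least $4e^{-L-t}$. So at least one does with probability at least $1-\exp(-2e^{-t})\ge e^{-t}$. ∎

### 3.1 Properties of Border Coefficients

Let $s(\tilde{\mathcal F},N)$ be the largest number of patterns that the functions $h_f$ produce on $N$ arbitrary pairs.

**Proposition 6** *Let $N\ge2$.*

1. *$r_2(\mathcal F,N)\le\min\{r(\mathcal F,N,N),\ s(\tilde{\mathcal F},4N),\ r(\mathcal F,N,1)^4\}$.*
2. *If the sets $\{f>t\}$, with $f\in\mathcal F$ and $t\in\mathbb R$, have VC dimension $d$ and $1\le d\le N$, then $r_2(\mathcal F,N)\le(eN/d)^{8d}$.*
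3. *There is a class for which, for all $N$, $r_2(\mathcal F,N)\le16$ while $r(\mathcal F,N,N)\ge2^N$ and $s(\tilde{\mathcal F},N)\ge2^N$.*

**Proof** *Part 1.* The 2-border is part of the rank matrix, has at most $4N$ entries, and is determined by two rows and two columns. Since $h_f(x,y)=1-h_f(y,x)$, each row or column has at most $r(\mathcal F,N,1)$ possible values.

*Part 2.* A column is determined by the traces of two level sets on $N$ points. Apply Sauer's lemma and Part 1.

*Part 3.* Let $\mathcal X=\{1,2,\dots\}$, and let $\mathcal F$ consist of all finite products of the transpositions $(2i-1\ \ 2i)$. The row or column of a point depends only on whether its own pair is exchanged, so there are at most $2^4$ borders. With $x_i=2i-1$ and $y_i=2i$, the diagonal of the rank matrix takes $2^N$ values. ∎

### 3.2 Comparison with Earlier Bounds

By Part 1, $\bar r_2(2k)\le r(\mathcal F,2m,2n)$. Also $k/2\le mn/(m+n)<k$. Thus (2) always has a smaller prefactor than (1), and an exponent 4 to 8 times as large. For large $\lambda$ and small $\epsilon$, the exponent in (3) approaches 16 to 32 times that of (1).

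For the class in Part 3, the right side of (1) exceeds one for all $m,n$ and all $\epsilon\le1$. Bounds based on the VC dimension of the pair class give nothing either. Inequality (2) gives $32e^{-k\epsilon^2/2}$.

More generally, $r_2$ grows polynomially whenever the pair class or the class of level sets has finite VC dimension. So (3) gives the optimal leading exponent under the hypothesis of either route in Section 1.2. For a fixed $\epsilon$ and a pair class of finite VC dimension, the first route keeps one advantage: it has no factor $1+6\epsilon$.

## 4. Uniform Convergence Bound from One Row and One Column

A single column records which positive instances lie above one threshold, and a single row does the same for negative instances. Hence $\bar r_+$ and $\bar r_-$ are complexities of the kind used in classification. We now find exactly what they imply about the AUC.

For $a,b\ge0$, define

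$$\mathcal E(a,b)=\int_0^{\pi/2}\sqrt{a^2\sin^2\theta+b^2\cos^2\theta}\;d\theta .$$

This is a quarter of the perimeter of the ellipse with semi-axes $a$ and $b$. It satisfies $\max(a,b)\le\mathcal E(a,b)\le a+b$ and $\mathcal E(a,a)=\pi a/2$.

**Theorem 7** *Let $\lambda\ge2$ be an integer, and let $L_+\ge2+\ln\bar r_+(\lambda m)$ and $L_-\ge2+\ln\bar r_-(\lambda n)$. Put*

$$a=\frac{\lambda}{\lambda-1}\sqrt{\frac{L_+}{2m}},\qquad b=\frac{\lambda}{\lambda-1}\sqrt{\frac{L_-}{2n}}.$$

*Then*

$$\mathbf EZ\le\mathcal E(a,b)+\frac{a}{5L_+}+\frac{b}{5L_-}+\frac23(a^2+b^2).$$

The proof is in Appendix B. Consider the regime

$$L_+,L_-\to\infty,\qquad L_+=o(m),\qquad L_-=o(n).\tag{5}$$

If also $\lambda\to\infty$, the bound is $(1+o(1))\,\mathcal E\big(\sqrt{L_+/(2m)},\sqrt{L_-/(2n)}\big)$. This value is attained, whatever the ratio of $m$ to $n$.

**Theorem 8** *Fix $0<\eta<1$ and a sequence of parameters $(m,n,L_+,L_-)$ satisfying (5). There is a corresponding sequence of finite classes $\mathcal F$ and distributions $P,Q$ such that*

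$$\bar r_+(N)\le e^{L_+},\qquad\bar r_-(N)\le e^{L_-},\qquad\bar r_1(N)\le e^{L_++L_-}\qquad\text{for all }N,$$

*and*

$$\mathbf P\Big\{Z\ge(1-\eta)\,\mathcal E\Big(\sqrt{L_+/(2m)},\sqrt{L_-/(2n)}\Big)\Big\}\to1 .$$

The difficulty is that a single ranking function must overfit as much as possible at many thresholds at once, although its level sets are nested. In Appendix C each instance performs a random walk, and a level set is the event that the walk reaches $H/y$ before $-Hy$. These events are nested in $y$. They all have expected duration $H^2$, and this duration controls the number of level sets.

It follows that the width two in Theorem 3 is minimal.

**Corollary 9** *Suppose that for some positive constants $C,\kappa,\epsilon_0$ and some integers $N_k$, the inequality*

$$\mathbf P\{Z\ge\epsilon\}\le Ck^C\,\bar r_1(N_k)\,e^{-\kappa k\epsilon^2}$$

*holds for all $\mathcal F,P,Q$, all $m=n=k$ and all $0<\epsilon\le\epsilon_0$. Then $\kappa\le16/\pi^2<2$.*

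**Proof** Apply Theorem 8 with $L_+=L_-=L=\sqrt k$ and take $\epsilon=(1-\eta)\frac\pi2\sqrt{L/(2k)}$. The left side tends to one, so $\kappa(1-\eta)^2\pi^2L/8\le2L+o(L)$. Let $k\to\infty$ and then $\eta\to0$. ∎

### 4.1 Comparison with the Bound of Freund et al.

The method of Freund et al. (2003) adds a deviation bound for the positives to one for the negatives. Even with optimal one-sample constants, it gives $a+b$. Theorems 7 and 8 show that the true worst case is $\mathcal E(a,b)$, which is strictly smaller whenever $a,b>0$.

For example, let $m=n$ and $L_+=L_-=L$, and measure deviations in units of the classification value $\sqrt{L/(2m)}$. The bound of Freund et al., as stated by Agarwal et al. (2005, Theorem 27), has leading constant $4\sqrt2$. Its method cannot give less than 2. The exact constant is $\pi/2$.

## 5. Large Deviation Bound for the Supremum

Counting bounds carry a factor $\ln k$ for VC classes, which chaining removes. The next result supplies any bound on $\mathbf EZ$, including a chaining bound, with the optimal leading confidence term. It is a counterpart for the AUC of the inequality of Bousquet (2002).

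Let $\Gamma_+$ be the supremum of $|\hat P(S)-P(S)|$ over all sets $S=\{f>t\}$ and $S=\{f\ge t\}$ with $f\in\mathcal F$ and $t\in\mathbb R$. Define $\Gamma_-$ in the same way from $\hat Q-Q$, and let $\Delta=\mathbf E(\Gamma_++\Gamma_-)$.

**Theorem 10** *For every $t>0$, with probability at least $1-e^{-t}$,*

$$Z\le\mathbf EZ+\sqrt{\frac{(1+4\Delta)\,t}{2k}}+\frac{3t}{2k}.$$

The proof is in Appendix D.

**Corollary 11** *There is an absolute constant $C$ with the following property. If the level sets of $\mathcal F$ have VC dimension $d$, then with probability at least $1-\delta$,*

$$Z\le C\sqrt{\frac dk}+\sqrt{\frac{\ln(1/\delta)}{2k}}+\frac{3\ln(1/\delta)}{2k}.$$

**Proof** Since $\hat A(f)-A(f)=A_f(\hat P-P,\hat Q)+A_f(P,\hat Q-Q)$, we have $\mathbf EZ\le\Delta$. Chaining gives $\Delta=O(\sqrt{d/k})$ (Devroye and Lugosi, 2001, Chapters 3 and 4). Put $t=\ln(1/\delta)$. If $t\le2k$, the square root in Theorem 10 is at most $\sqrt{t/(2k)}+2\Delta$. If $t>2k$, the claim follows from $Z\le1$. ∎

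For $m=n$, bounded differences give the confidence term $\sqrt{\ln(1/\delta)/k}$. Corollary 11 reduces its leading constant by a factor $\sqrt2$. By Proposition 5 with $L=0$, no further reduction is possible.

## 6. Conclusion and Open Questions

Two rows and two columns of the rank matrix control the uniform deviation of the AUC with the optimal leading constant. One row and one column control it with a larger constant, which is an elliptic integral.

Two questions remain. First, can the factor $1+6\epsilon$ in (3) be removed, perhaps with a wider border of fixed size? Second, Theorem 8 concerns counts taken separately on positive and negative instances. Theorem 7 remains valid when both counts are replaced by the worst-case coefficient $r(\mathcal F,N,1)$, but we do not know the best constant for that formulation.

## Appendix A. Proof of Theorem 3

We use two standard estimates for a centered random variable $\xi$ (Boucheron et al., 2013, Chapter 2).

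- *Hoeffding's lemma.* If $\xi$ lies in an interval of length $\ell$, then $\mathbf Ee^{s\xi}\le e^{s^2\ell^2/8}$.
- *The Bennett–Bernstein estimate.* If $\xi\le1$ and $0<s<3$, then $\mathbf Ee^{s\xi}\le e^{\phi\,\mathbf E\xi^2}$, where $\phi=s^2/(2-2s/3)$.

We bound $Z^+=\sup_f(\hat A(f)-A(f))$. The class $-\mathcal F$ has the same coefficients, and $h_{-f}=1-h_f$, so passing to $Z$ costs a factor 2.

**Step 1. Symmetrization by a long ghost sample.**

Draw independent $X_{il}\sim P$ and $Y_{jl}\sim Q$ for $i\le m$, $j\le n$ and $l\le\lambda$. From each block of $\lambda$ points select one, uniformly and independently. Let $\hat P$, $\tilde P$ and $\bar P$ be the empirical measures of the selected positives, the unselected positives and all positives. Put $P^\circ=(\hat P+\tilde P)/2$, and use the same notation for $Q$. We regard these as measures on the index sets of the arrays.

Let $c=\lambda/(\lambda-1)$ and $\gamma=1-c/2\in[0,\frac12)$. From $\lambda\bar P=\hat P+(\lambda-1)\tilde P$ we get

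$$\hat P-\tilde P=c(\hat P-\bar P),\qquad P^\circ-\bar P=\gamma(\hat P-\bar P),\qquad P^\circ\le\tfrac\lambda2\bar P,\tag{6}$$

and likewise for $Q$. By bilinearity,

$$A_f(\hat P,\hat Q)-A_f(\tilde P,\tilde Q)=A_f(\hat P-\tilde P,Q^\circ)+A_f(P^\circ,\hat Q-\tilde Q).\tag{7}$$

Let $Z'$ be the supremum of (7) over $f$. The selected points are distributed as the training sample. Given them, $A_f(\tilde P,\tilde Q)$ has mean $A(f)$. Jensen's inequality therefore gives

$$\mathbf E\Phi(Z^+)\le\mathbf E\Phi(Z')\qquad\text{for every convex nondecreasing }\Phi.\tag{8}$$

The empirical AUC is also the average of the AUCs of all subsamples with $k$ positives and $k$ negatives. By Jensen's inequality again, $\mathbf E\Phi(Z^+)$ can only increase when $(m,n)$ is replaced by $(k,k)$. Since we will bound only exponential moments of $Z^+$, we assume $m=n=k$ for the rest of this appendix.

**Step 2. Averaging over four reference points.**

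Let $\omega=(x_1,x_2,y_1,y_2)$ consist of two positive and two negative indices. Write $\mathbf E^\circ_\omega$ for the average over $\omega\sim P^\circ\otimes P^\circ\otimes Q^\circ\otimes Q^\circ$, and $\bar{\mathbf E}_\omega$ for the uniform average. Form $w^+$ and $w^-$ from $h_f$ and $\omega$ as in Lemma 2, and put

$$T_f(\omega)=(\hat P-\bar P)(w^+)+(\hat Q-\bar Q)(w^-),\qquad V_f(\omega)=\mathrm{Var}_{\bar P}(w^+)+\mathrm{Var}_{\bar Q}(w^-).$$

By (6) and (7), $Z'=c\,\sup_f\mathbf E^\circ_\omega T_f(\omega)$.

**Step 3. Reduction to a finite class.**

Fix the arrays, $f$ and $\omega$. Over the random selection, $kT_f(\omega)$ is a sum of $2k$ independent centered variables, each bounded by one. Their variances are the within-block variances of $w^+$ and $w^-$, which sum to at most $kV_f(\omega)$. Hence $\exp(skT_f(\omega)-k\phi V_f(\omega))$ has conditional expectation at most one.

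Define

$$U=\sup_f\mathbf E^\circ_\omega\big[skT_f(\omega)-k\phi V_f(\omega)\big].$$

By Jensen's inequality and the last relation in (6),

$$e^U\le(\lambda/2)^4\,\bar{\mathbf E}_\omega\sup_f\exp\big(skT_f(\omega)-k\phi V_f(\omega)\big).$$

The averaging measure on the right does not depend on the selection. For fixed $\omega$, the exponent depends on $f$ only through two rows and two columns of the $\lambda k\times\lambda k$ rank matrix of the arrays. By exchangeability, the expected number of patterns in these rows and columns is at most $\bar r_2(\lambda k)$. Repeated indices in $\omega$ can only decrease that number. Bounding the supremum by a sum over patterns gives

$$\mathbf Ee^U\le R:=(\lambda/2)^4\,\bar r_2(\lambda k).\tag{9}$$

**Step 4. The average variance.**

Lemma 2, applied to $\bar P$ and $\bar Q$, gives $\bar{\mathbf E}_\omega V_f(\omega)\le\frac14$ for every $f$. We must account for the change from $\bar{\mathbf E}_\omega$ to $\mathbf E^\circ_\omega$. Put $\kappa_f(y_1,y_2)=\mathrm{Var}_{\bar P}(w^+)$ and

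$$M_-=\sup_f\,(Q^\circ\otimes Q^\circ-\bar Q\otimes\bar Q)(\kappa_f).$$

Define $M_+$ in the same way with the two samples exchanged. Then

$$skZ'/c\le U+k\phi\big(\tfrac14+M_++M_-\big).\tag{10}$$

Let $Q^*=(Q^\circ+\bar Q)/2$, so that $Q^*\le\frac\lambda2\bar Q$. Since $\kappa_f$ is symmetric, (6) shows that the expression under the supremum in $M_-$ equals $2\gamma\,\big((\hat Q-\bar Q)\otimes Q^*\big)(\kappa_f)$. Moreover, $\kappa_f(y,y_2)$ is the average, over independent $x_1,x_2\sim\bar P$, of

$$g(y)=\tfrac18\big(h_f(x_1,y)-h_f(x_2,y)+h_f(x_1,y_2)-h_f(x_2,y_2)\big)^2\in[0,\tfrac12].$$

For fixed $(x_1,x_2,y_2)$, the function $g$ depends on $f$ only through rows $x_1$ and $x_2$. Since $0\le2\gamma\le1$, Hoeffding's lemma bounds the conditional expectation of $\exp\big(2\gamma\tau k(\hat Q-\bar Q)(g)\big)$ by $e^{k\tau^2/32}$.

As in Step 3, we now apply Jensen's inequality to the average over $(x_1,x_2,y_2)$, replace $Q^*$ by $\frac\lambda2\bar Q$, and sum over patterns. The same argument applies to $M_+$. We obtain

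$$\mathbf Ee^{\tau kM_\pm}\le R\,e^{k\tau^2/32}\qquad(\tau>0).\tag{11}$$

**Step 5. Choice of parameters.**

First let $\lambda=2$. Then $c=2$ and $\gamma=0$, so $M_\pm=0$. Each summand in Step 3 is a uniform sign times a constant, so (9) and (10) hold with $\phi=s^2/2$ for all $s>0$. Together with (8), they give $\mathbf Ee^{skZ^+/2}\le Re^{ks^2/8}$. Markov's inequality with $s=2\epsilon$ proves (2).

Now let $\lambda$ be arbitrary and let $q>0$. Apply Hölder's inequality to (10) with weights $\frac1{1+2q},\frac q{1+2q},\frac q{1+2q}$. Using (8), (9), and (11) with $\tau=\phi/q$, we get

$$\mathbf E\exp\Big(\frac{skZ^+}{c(1+2q)}\Big)\le R\exp\Big(\frac{k}{1+2q}\Big(\frac\phi4+\frac{\phi^2}{16q}\Big)\Big).$$

Given $z>0$, set $q=\phi/(8z)$ and $v=\frac14+z$. Markov's inequality then gives $\mathbf P\{Z^+\ge c\zeta\}\le Re^{-2kz^2}$ whenever $\zeta\ge(2z^2+v\phi)/s$. With the choice $1/s=\frac13+\frac{\sqrt v}{2z}$, this threshold equals

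$$z\sqrt{1+4z}+\tfrac23z^2\le z+\tfrac83z^2 .$$

Therefore

$$\mathbf P\big\{Z\ge c\big(z+\tfrac83z^2\big)\big\}\le\frac{\lambda^4}{8}\,\bar r_2(\lambda k)\,e^{-2kz^2}.\tag{12}$$

Finally, put $W=\sqrt{1+6\epsilon}$ and $z=\epsilon/(cW)$. Since $W\le1+3\epsilon$ and $c\ge1$,

$$c\big(z+\tfrac83z^2\big)\le\epsilon\,\frac{W+8\epsilon/3}{W^2}\le\epsilon .$$

So (12) implies (3). ∎

## Appendix B. Proof of Theorem 7

Let $\sigma(p)=\sqrt{p(1-p)}$. We first solve an extremal problem over ROC curves.

**Lemma 12** *Let $a,b>0$. Along every continuous path $(p,q)$ from $(0,0)$ to $(1,1)$ with nondecreasing coordinates,*

$$\int2a\,\sigma(p)\,dq+\int2b\,\sigma(q)\,dp\le\mathcal E(a,b).$$

*Equality holds on the curve $a\sigma'(p)=b\sigma'(q)$, which is the graph of an increasing homeomorphism of $[0,1]$.*

**Proof** Since $(2\sigma(p))^2+(1-2p)^2=1$, the Cauchy–Schwarz inequality gives, for all real $\tau$,

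$$2a\sigma(p)+\tau(1-2p)\le\sqrt{a^2+\tau^2},$$

with equality when $\tau=a\sigma'(p)$. Put $\tau=b\sigma'(q)$ and integrate with respect to $dq$.

On the left, integration by parts gives $\int(1-2p)\,d\sigma(q)=2\int\sigma(q)\,dp$. The right side becomes $\int_0^1\sqrt{a^2+b^2\sigma'(q)^2}\,dq$. The substitution $q=(1-\cos\theta)/2$, under which $\sigma'(q)=\cot\theta$, shows that this is $\mathcal E(a,b)$. The description of the curve follows because $\sigma'$ is a decreasing bijection from $(0,1)$ onto $\mathbb R$. ∎

**Proof of Theorem 7** Replace $\mathcal F$ by $\mathcal F\cup-\mathcal F$, so that $Z=Z^+$. The expected numbers of columns and rows at most double, so they are at most $e^{L_+-1}$ and $e^{L_--1}$. We use the arrays of Step 1 in Appendix A, with the original $m$ and $n$. By (8), it suffices to bound $\mathbf EZ'$.

**Step 1. A single set.**

Fix the positive array and a set $S$. Let $\bar p=\bar P(S)$ and $z=\hat P(S)-\bar p$. Over the selection, $\hat P(S)$ is a mean of $m$ independent Bernoulli variables and has expectation $\bar p$. By Hoeffding (1963, Theorem 1), for $z_0>0$,

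$$\mathbf P\{z\ge z_0\}\le e^{-m\,\mathrm{kl}(\bar p+z_0\|\bar p)},$$

where $\mathrm{kl}$ is the binary relative entropy. Taylor's formula and the convexity of $1/\sigma^2$ give the following estimate, which is also used by Massart (1990):

$$\mathrm{kl}(\bar p+z_0\|\bar p)=z_0^2\int_0^1\frac{(1-u)\,du}{\sigma^2(\bar p+uz_0)}\ge\frac{z_0^2}{2\sigma^2(\bar p+z_0/3)}.$$

Put $K_S=z^2/(2\sigma^2(\bar p+z/3))$ if $z>0$, and $K_S=0$ otherwise. For $u>0$, take $z_0$ to be the smallest attainable value of $z$ with $mK_S>u$, if there is one. This shows that $\mathbf P\{mK_S>u\}\le e^{-u}$.

Let $g=(\hat P-\tilde P)(S)=cz$, $p^\circ=P^\circ(S)=\bar p+\gamma z$ and $\xi=c\sqrt{K_S/2}$. Suppose $g>0$. Because $1\le c\le2$,

$$|\bar p+z/3-p^\circ|=\big|\tfrac12-\tfrac2{3c}\big|\,g\le g/6 .$$

The function $\sigma^2$ is 1-Lipschitz, so $g^2\le4\xi^2(\sigma^2(p^\circ)+g/6)$. Hence $g\le2\xi\sigma(p^\circ)+\frac23\xi^2$. Since $2\sigma\le1$, we conclude, for either sign of $g$, that

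$$(\hat P-\tilde P)(S)\le2a\,\sigma(P^\circ(S))+(\xi-a)_++\tfrac23\xi^2.\tag{13}$$

**Step 2. All sets with a common reference point.**

Draw $Y\sim Q$ independently of the positive array and its selection. Let $K$ be the maximum of $K_S$ over the sets $S=\{f>f(Y)\}$, $f\in\mathcal F$. The trace of such a set on the array is determined by a column, so the union bound gives $\mathbf P\{mK>u\}\le e^{L_+-1-u}$. It follows that $\mathbf E\,mK\le L_+$ and $\mathbf E(mK-L_+)_+\le1/e$.

For $\xi=c\sqrt{K/2}=a\sqrt{mK/L_+}$, we therefore have

$$\mathbf E\xi^2\le a^2,\qquad\mathbf E(\xi-a)_+\le\frac{\mathbf E(\xi^2-a^2)_+}{2a}\le\frac a{5L_+}.$$

Thus the supremum over $f$ of the last two terms of (13) has expectation at most $a/(5L_+)+\frac23a^2$. The same holds for the sets $\{f\ge f(Y)\}$. For the negative sample, the corresponding statements hold with $b$ and $L_-$, for the sets $\{f<f(X)\}$ and $\{f\le f(X)\}$ with $X\sim P$.

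**Step 3. Integration along the ROC curve.**

The function $h_f(\cdot,y)$ is the average of the indicators of $\{f>f(y)\}$ and $\{f\ge f(y)\}$. Integrating (13) with respect to $Q^\circ(dy)$ gives

$$A_f(\hat P-\tilde P,Q^\circ)\le a\sum_tQ^\circ\{f=t\}\Big(\sigma(P^\circ\{f>t\})+\sigma(P^\circ\{f\ge t\})\Big)+R_+,$$

where $R_+$ does not depend on $f$. The measure $Q^\circ$ has mean $Q$ and is independent of the positive array and its selection. So Step 2 gives $\mathbf ER_+\le a/(5L_+)+\frac23a^2$.

Join the points $(p,q)=(P^\circ\{f>t\},Q^\circ\{f>t\})$ by segments, in order of decreasing $t$. By concavity of $\sigma$, the first term on the right above is at most $\int2a\sigma(p)\,dq$ along this path.

Since $\sigma(1-q)=\sigma(q)$, the same argument gives

$$A_f(P^\circ,\hat Q-\tilde Q)\le\int2b\,\sigma(q)\,dp+R_-$$

along the same path, with $\mathbf ER_-\le b/(5L_-)+\frac23b^2$. By (7) and Lemma 12, $Z'\le\mathcal E(a,b)+R_++R_-$. Taking expectations completes the proof. ∎

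## Appendix C. Proof of Theorem 8

The main step is to construct nested sets that all overfit the same sample.

**Lemma 13** *Fix $0<p_1<\dots<p_J<1$ such that the numbers $y_j=\sqrt{p_j/(1-p_j)}$ are rational. There are numbers $p_j^D$, with $p_j^D\to p_j$ as $D\to\infty$, for which the following holds. Fix an integer $D\ge1$, and let $m,L\to\infty$ with $L=o(m)$. Then there are finite probability spaces $(\mathcal X,P)$ and chains $S_1^w\subseteq\dots\subseteq S_J^w$, indexed by finitely many $w$, such that:*

1. *$P(S_j^w)=p_j^D$ for all $w$ and $j$.*
2. *For each $j$, there are at most $e^L$ distinct sets $S_j^w$.*
3. *For either prescribed sign, $w$ can be chosen from a sample of size $m$ so that, for all $j$,*
$$\frac{(\hat P-P)(S_j^w)}{\sqrt{2L/m}}\to\pm\frac{p_j^D}{y_j}\qquad\text{in probability.}$$

Note that $p_j^D/y_j\to\sigma(p_j)$ as $D\to\infty$.

**Proof** Choose a positive integer $H$ such that all $Hy_j$ and $H/y_j$ are integers. Let $E_j\subseteq\{\pm1\}^D$ be the set of step sequences whose partial sums reach $H/y_j$ within $D$ steps without first reaching $-Hy_j$. As $j$ increases, the upper barrier moves closer to the origin and the lower barrier moves away. Hence $E_1\subseteq\dots\subseteq E_J$.

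Let $p_j^D$ be the uniform probability of $E_j$. By the gambler's ruin formulas, a simple random walk leaves $(-Hy_j,H/y_j)$ at the top with probability $y_j^2/(1+y_j^2)=p_j$, and its exit time $\tau_j$ has mean $H^2$. In particular, $p_j^D\to p_j$.

Call a sign sequence $v$ of length $0\le|v|<D$ a *node*. Put

$$\rho=L/H^2,\qquad M_v=\lfloor\exp(\rho2^{-|v|})\rfloor .$$

An instance $x$ is an array of signs $x_{v,i}$, one for each node $v$ and each $i\le M_v$. Let $P$ be uniform on these arrays. An index $w$ chooses one $w_v\le M_v$ at every node.

Given $w$, the instance $x$ generates a sequence of $D$ steps as follows: when the steps so far form the node $v$, the next step is $x_{v,w_v}$. Let $S_j^w$ be the set of instances whose sequence lies in $E_j$. Under $P$ the sequence is uniform, which proves Part 1.

Call $v$ *alive* for $j$ if all its partial sums lie in $(-Hy_j,H/y_j)$. The set $S_j^w$ depends only on the values $w_v$ at alive nodes. Part 2 follows from

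$$\sum_{v\text{ alive}}\ln M_v\le\rho\sum_{l=0}^{D-1}\mathbf P\{\tau_j>l\}\le\rho H^2=L .$$

For Part 3, choose $w$ greedily from the root downward. Let $m_v$ be the number of sample points that reach $v$. Choose $w_v$ to maximize the sum $G_v$ of their next steps.

The set of points reaching $v$ is determined by the coordinates at the strict ancestors of $v$. Given those coordinates, $G_v$ is the maximum of $M_v$ independent sums of $m_v$ uniform signs. By (4), such a maximum is asymptotic in probability to $\sqrt{2m_v\ln M_v}$, provided that $M_v\to\infty$ and $\ln M_v=o(m_v)$. The two children of $v$ receive $(m_v\pm G_v)/2$ points. Induction over the finitely many nodes now shows that, in probability,

$$\frac{m_v}m\to2^{-|v|},\qquad\frac{G_v/m}{\sqrt{2\rho/m}}\to2^{-|v|}.\tag{14}$$

For $e\in\{\pm1\}^D$, let $\chi_v(e)=e_{|v|+1}$ if $e$ begins with $v$, and $\chi_v(e)=0$ otherwise. Together with the constant function, the $\chi_v$ form the orthogonal Haar basis. They satisfy $\mathbf E\chi_v^2=2^{-|v|}$ and $\sum_v\chi_v(e)=e_1+\dots+e_D$.

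Expand $\mathbf I_{E_j}=p_j^D+\sum_v\theta_{v,j}\chi_v$. Averaging over the sample gives

$$(\hat P-P)(S_j^w)=\sum_v\theta_{v,j}\,G_v/m .$$

The steps taken after the upper barrier is reached have conditional mean zero, so

$$\sum_v\theta_{v,j}2^{-|v|}=\mathbf E\big[\mathbf I_{E_j}\cdot(e_1+\dots+e_D)\big]=\frac H{y_j}\,p_j^D .$$

Combining these two identities with (14) and $H\sqrt\rho=\sqrt L$ proves Part 3 with the plus sign. Minimizing each $G_v$ instead gives the minus sign. ∎

**Proof of Theorem 8** Put $a=\sqrt{L_+/(2m)}$ and $b=\sqrt{L_-/(2n)}$. We must show that the supremum of the stated probability over admissible $(\mathcal F,P,Q)$ tends to one. By passing to subsequences, we may assume that $(a,b)/(a+b)$ converges to some $(a_0,b_0)$.

Choose $0=p_0<p_1<\dots<p_{J+1}=1$ and $0=q_0<q_1<\dots<q_{J+1}=1$ such that

$$\sum_{j=1}^J\Big(2a_0\sigma(p_j)(q_j-q_{j-1})+2b_0\sigma(q_j)(p_{j+1}-p_j)\Big)>(1-\eta)\,\mathcal E(a_0,b_0).\tag{15}$$

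If $a_0,b_0>0$, a fine Riemann–Stieltjes sum along the extremal curve of Lemma 12 achieves this. If one of them is zero, use the curve for a nearby positive pair. This works because $\mathcal E$ is continuous and the left side of (15) is linear in $(a_0,b_0)$ with coefficients in $[0,1]$. After a small perturbation, both sequences satisfy the rationality condition of Lemma 13.

Apply that lemma on two disjoint spaces:

- on $(\mathcal X_+,P)$, with the $p_j$, sample size $m$, $L=L_+-\ln(J+1)$ and the plus sign, to obtain chains $S_j^w$;
- on $(\mathcal X_-,Q)$, with the $q_j$, sample size $n$, $L=L_--\ln(J+1)$ and the minus sign, to obtain chains $T_j^{w'}$.

Set $S_0=T_0=\emptyset$, $S_{J+1}=\mathcal X_+$ and $T_{J+1}=\mathcal X_-$. On $\mathcal X_+\cup\mathcal X_-$, let $f_{w,w'}$ equal $1-2j$ on $S_j^w\setminus S_{j-1}^w$ and $-2j$ on $T_j^{w'}\setminus T_{j-1}^{w'}$. Let $\mathcal F$ consist of all these functions.

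Every column of a rank matrix drawn from $P$ and $Q$ is the indicator of some $S_j^w$. Every row is the indicator of the complement of some $T_j^{w'}$. For large $L_\pm$ there are thus at most $1+\frac J{J+1}e^{L_+}\le e^{L_+}$ possible columns, and similarly at most $e^{L_-}$ possible rows. This gives the three bounds on the coefficients.

For $f=f_{w,w'}$ we have

$$A(f)=\sum_{j=1}^{J+1}P(S_j)\big(Q(T_j)-Q(T_{j-1})\big),$$

and the same formula with $\hat P,\hat Q$ gives $\hat A(f)$. For the data-dependent choice of $(w,w')$, subtraction yields

$$\hat A(f)-A(f)=\sum_{j=1}^J(\hat P-P)(S_j)\,(q_j^D-q_{j-1}^D)-\sum_{j=1}^J(\hat Q-Q)(T_j)\,(p_{j+1}^D-p_j^D)+O_{\mathbf P}(ab),$$

where $q_0^D=0$ and $p_{J+1}^D=1$.

By (5), $ab=o(a+b)$. So by Part 3 of Lemma 13, the ratio $(\hat A(f)-A(f))/(a+b)$ converges in probability to a constant. As $D\to\infty$, this constant tends to the left side of (15). Fix $D$ so large that it exceeds $(1-\eta)\mathcal E(a_0,b_0)$. Since $\mathcal E(a,b)/(a+b)\to\mathcal E(a_0,b_0)$, the theorem follows. ∎

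## Appendix D. Proof of Theorem 10

We use the entropy method. For a positive random variable $G$, let $\mathrm{Ent}(G)=\mathbf E[G\ln G]-\mathbf EG\ln\mathbf EG$. The following facts can be found in Boucheron et al. (2013, Chapters 2, 4 and 6).

- *Tensorization.* For a function of independent variables, the entropy is at most the expected sum of the entropies taken in one variable at a time.
- *Duality.* For bounded $W$, $\mathbf E[GW]\le\mathrm{Ent}(G)+\mathbf EG\,\ln\mathbf Ee^W$.
- *Bounded differences.* If changing the $i$th variable changes $W$ by at most $c_i$, then $\ln\mathbf Ee^{\tau(W-\mathbf EW)}\le\tau^2\sum_ic_i^2/8$.
- *Sub-gamma tails.* If $\ln\mathbf Ee^{\tau W}\le\tau^2v_0/(2(1-c_0\tau))$ for $0<\tau<1/c_0$, then $\mathbf P\{W>\sqrt{2v_0t}+c_0t\}\le e^{-t}$.

We also need a symmetrized modified logarithmic Sobolev inequality (compare Theorem 6.15 of the same book). The constant $\frac12$ matters here, so we include a proof.

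**Lemma 14** *If $W$ and $W'$ are bounded, independent and identically distributed, then*

$$\mathrm{Ent}(e^W)\le\tfrac12\,\mathbf E\big[e^W(W-W')_+^2\big].$$

**Proof** Let $G_u=\min(e^W,u)$ for $u>0$. The function $u\mapsto\mathrm{Ent}(G_u)$ is absolutely continuous and vanishes for small $u$. For almost every $u$, its derivative is

$$\mathbf P\{e^W>u\}\,(\ln u-\ln\mathbf EG_u)\le\mathbf P\{e^W>u\}\,\mathbf E(\ln u-W')_+,$$

where the inequality is Jensen's. Integrating over $u$ and substituting $u=e^x$ gives

$$\mathrm{Ent}(e^W)\le\mathbf E\int_{-\infty}^W(x-W')_+\,e^x\,dx\le\tfrac12\,\mathbf E\big[e^W(W-W')_+^2\big].\qquad∎$$

**Proof of Theorem 10** By monotone approximation we may take $\mathcal F$ finite. Replacing it by $\mathcal F\cup-\mathcal F$ changes neither $Z$ nor $\Gamma:=\Gamma_++\Gamma_-$, and gives $Z=\max_f(\hat A(f)-A(f))$.

Let $Z^{(i)}$ be the value of $Z$ after the $i$th of the $m+n$ observations is resampled. Put $V=\sum_i\mathbf E'(Z-Z^{(i)})_+^2$, where $\mathbf E'$ averages over the resampled point.

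Let $f$ attain the maximum for the original sample, and let $u(x)=\int h_f(x,y)\,d\hat Q(y)$. Replacing $X_i$ by $x$ decreases $Z$ by at most $(u(X_i)-u(x))/m$. So the positive observations contribute at most $P(g)/m$ to $V$, where

$$g(x)=\frac1m\sum_{i=1}^m\big(u(X_i)-u(x)\big)_+^2 .$$

This is a monotone function of $f(x)$ with values in $[0,1]$. Integrating over its level sets gives

$$P(g)\le\hat P(g)+\Gamma_+=\mathrm{Var}_{\hat P}(u)+\Gamma_+ .$$

The negative observations are treated in the same way. By the second claim of Lemma 2, the two empirical variances sum to at most $\frac14$. Hence $V\le(\frac14+\Gamma)/k$.

For $\tau>0$, let $K(\tau)=\mathrm{Ent}(e^{\tau Z})/\mathbf Ee^{\tau Z}$. Let $\mathbf E_\tau$ denote expectation under the density proportional to $e^{\tau Z}$. Tensorization and Lemma 14 give

$$K(\tau)\le\frac{\tau^2}2\,\mathbf E_\tau V\le\frac{\tau^2}{2k}\Big(\frac14+\mathbf E_\tau\Gamma\Big).$$

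The variable $\Gamma$ has bounded differences with $\sum_ic_i^2=1/m+1/n\le2/k$. By duality,

$$\tau(\mathbf E_\tau\Gamma-\Delta)\le K(\tau)+\frac{\tau^2}{4k}.$$

Put $s=\tau/k$ and $v=\frac14+\Delta$. The last two displays give

$$K(\tau)\Big(1-\frac s2\Big)\le\frac{\tau^2}{2k}\Big(v+\frac s4\Big)\le\frac{\tau^2v}{2k}(1+s).$$

Since $(1+s)(1-\frac32s)\le1-\frac s2$, it follows that

$$K(\tau)\le\frac{\tau^2v}{2k\,(1-3\tau/(2k))}\qquad(0<\tau<2k/3).$$

The derivative of $\tau^{-1}\ln\mathbf Ee^{\tau(Z-\mathbf EZ)}$ is $K(\tau)/\tau^2$. Integrating from zero shows that $\ln\mathbf Ee^{\tau(Z-\mathbf EZ)}$ satisfies the same upper bound as $K(\tau)$. The sub-gamma tail bound with $v_0=v/k$ and $c_0=3/(2k)$ completes the proof. ∎
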